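\documentclass[12pt]{article}
\usepackage{amsmath, amsfonts, amsthm, amssymb}
\usepackage{times}
\usepackage{a4wide}

\renewcommand{\thesubsubsection}{\arabic{subsubsection}}

\def \RR {\mathbb R}
\def \EE {\mathbb E}
\def \PP {\mathbb P}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A first-moment proof of the local tail bound\\ for polynomials on the discrete cube}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $P$ be a polynomial of degree at most $d$ in independent uniform signs, and let $r \geq 1$. Klartag and Sodin estimated the gap between the $e^{-r}$ and $e^{-r-1}$ quantiles of $P$ by combining a gradient bound with the log-Sobolev inequality. We give a shorter proof, which considers the average decrease of $P$ when a small noise is applied to a point of an upper level set. Its only input is Bonami's inequality for indicator functions, and it yields explicit constants.
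\end{abstract}

\subsubsection{}
The subject of this note is the spacing of the tail quantiles of a polynomial on the discrete cube. A concentration inequality limits the size of these quantiles, while a \emph{local} tail bound, in the terminology of Devroye and Lugosi \cite{DL}, limits the distance between neighbouring ones.

\medskip
Let $X$ be distributed according to the uniform probability measure $\mu$ on $\{-1,1\}^n$. Norms and scalar products are taken with respect to $\mu$. Every $f: \{-1,1\}^n \to \RR$ is an orthogonal sum $\sum_k f_k$, where $f_k$ is a $k$-homogeneous multilinear polynomial. Given $0 \leq \rho \leq 1$, let $Y$ be obtained from $X$ by flipping each coordinate independently with probability $(1-\rho)/2$. Then $(X,Y)$ and $(Y,X)$ have the same distribution, and the noise operator is given by
$$ T_\rho f(x) = \EE \big[ f(Y) \mid X = x \big] = \sum_k \rho^k f_k(x). $$
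Bonami's hypercontractive inequality (\cite{B}, or \cite[Chapters 9 and 10]{O}) reads
\begin{equation} \label{eq:bonami}
\| T_\rho f \|_q \leq \| f \|_p \qquad \text{if } 1 \leq p \leq q < \infty \text{ and } \rho^2 (q-1) \leq p-1.
\end{equation}
For the main result we need only the case of an indicator function and $q = 2$, known as small-set expansion \cite[Section 9.5]{O}:
\begin{equation} \label{eq:sse}
\| T_{\sqrt{\rho}} \, 1_A \|_2 \leq \mu(A)^{1/(1+\rho)} \qquad (A \subseteq \{-1,1\}^n, \ 0 \leq \rho \leq 1).
\end{equation}

For a function $P$ on the cube and a real $r > 0$, let $a_r$ be any $e^{-r}$-quantile of $P(X)$, meaning that
$$ \PP( P(X) > a_r ) \leq e^{-r} \leq \PP( P(X) \geq a_r ). $$
If $P$ has degree at most $d$, the classical tail bound \cite[Theorem 9.23]{O} gives
$$ a_r \leq (2e)^{d/2} \left( \frac rd + 1 \right)^{d/2} \| P \|_2. $$
Klartag and Sodin \cite[Proposition 1]{KS} proved its local counterpart, which had been conjectured by Keller and Klein. Their statement is the following one, with $C^d$ for an unspecified universal $C$ in place of $7 (2e)^{d/2}$.

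\begin{proposition} \label{prop}
Let $d \geq 1$ and let $P: \{-1,1\}^n \to \RR$ have degree at most $d$. For every real $r \geq 1$,
\begin{equation} \label{eq:main}
a_{r+1} - a_r \leq 7 \, (2e)^{d/2} \left( \frac rd + 1 \right)^{\frac d2 - 1} \| P \|_2.
\end{equation}
\end{proposition}

\noindent In particular, one may take $C = 17$. We shall see at the end of the note that $2e$ cannot be replaced by a smaller number.

\medskip
The case $d=1$ is due to Devroye and Lugosi \cite{DL}. Following Benjamini, Kalai and Schramm \cite{BKS}, they applied Talagrand's variance inequality to a truncation of $P$. Keller and Klein \cite{KK} gave another proof for $d=1$, based on a measure-preserving injection. For general $d$, the only earlier proof that we know of is that of \cite{KS}. It applies the log-Sobolev inequality to the truncation $\max(P - a_r, 0)$, bounds the entropy from below in terms of the support, restricts the gradient term to the support by counting edges, and estimates the partial derivatives of $P$ there by hypercontractivity.

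The proof below involves no truncation, gradient, entropy or log-Sobolev inequality. Pick a random point at which $P \geq a_{r+1}$, and apply noise of rate about $1/r$. By (\ref{eq:sse}), the value of $P$ falls to $a_r$ or lower with constant probability, and a symmetry argument then shows that the average decrease of $P$ controls $a_{r+1} - a_r$. This decrease is an average of the polynomial $P - T_\rho P$, whose norm is $O(d/r) \| P \|_2$, and we estimate it by using (\ref{eq:sse}) once more.

Both steps have precedents. The symmetry argument is the one behind the ``drop lemma'' of graph partitioning; see Andersen and Chung \cite{AC}, and Kwok, Lau and Lee \cite[Lemma 1]{KLL}, who trace the method to Lov\'asz and Kannan. The second use of (\ref{eq:sse}) is the standard proof of the level-$d$ inequality \cite[Section 9.5]{O}, and takes the place of \cite[Lemma 2]{KS}. What we add is the observation that, at noise rate about $1/r$, these two steps suffice for (\ref{eq:main}). Both are carried out in full below.

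\subsubsection{}
Fix $r \geq 1$. From now on, $Y$ is the noisy copy of $X$ with parameter
$$ \rho = \frac{r-1}{r+2} \in [0,1). $$
We begin with a lemma in which the degree plays no part.

\begin{lemma} \label{lem}
Let $P: \{-1,1\}^n \to \RR$ be any function with $a_{r+1} > a_r$, and let $A = \{ P \geq a_{r+1} \}$. Then
\begin{equation} \label{eq:drop}
\left( 1 - \frac 1e \right) (a_{r+1} - a_r) \leq \EE \big[ P(X) - P(Y) \mid X \in A \big] = \frac{\langle 1_A, P - T_\rho P \rangle}{\mu(A)}.
\end{equation}
\end{lemma}

\begin{proof}
The set $B = \{ P > a_r \}$ contains $A$, and we have $\mu(A) \geq e^{-r-1}$ and $\mu(B) \leq e^{-r}$. By the Cauchy--Schwarz inequality and (\ref{eq:sse}),
$$ \PP( Y \in B \mid X \in A ) = \frac{\langle T_{\sqrt \rho} \, 1_A, T_{\sqrt \rho} \, 1_B \rangle}{\mu(A)}
\leq \left( \frac{\mu(B)}{\mu(A)^{\rho}} \right)^{\frac{1}{1+\rho}} \leq \exp \left( \frac{\rho (r+1) - r}{1 + \rho} \right) = \frac 1e. $$
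Now condition on $X \in A$, and split the expectation of $P(X) - P(Y)$ according to the position of $Y$. The event $Y \in A$ contributes zero, since exchanging $X$ and $Y$ preserves $\{ X \in A, \, Y \in A \}$ and changes the sign of $P(X) - P(Y)$. If $Y \in B \setminus A$, the difference is positive. If $Y \notin B$, which has conditional probability at least $1 - 1/e$, the difference is at least $a_{r+1} - a_r$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
Only the case $a_{r+1} > a_r$ needs proof, so it suffices to bound the right-hand side of (\ref{eq:drop}). Put $\theta = d / (2r + 2d)$. By the Cauchy--Schwarz inequality, (\ref{eq:sse}) and the orthogonality of the $P_k$,
\begin{align*}
\frac{\langle 1_A, P - T_\rho P \rangle}{\mu(A)}
&= \frac{1}{\mu(A)} \Big\langle T_{\sqrt \theta} \, 1_A, \ \sum_{k=1}^d \theta^{-k/2} (1 - \rho^k) P_k \Big\rangle \\
&\leq \mu(A)^{-\theta/(1+\theta)} \cdot \theta^{-d/2} \cdot (1 - \rho^d) \cdot \| P \|_2.
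\end{align*}
The first factor is at most $e^{(r+1) \theta} \leq e^{d/2}$. The second equals $2^{d/2} (r/d+1)^{d/2}$. Since $1 - \rho \leq 3/r$, the third is at most $\min \{ 1, 3d/r \} \leq 4 (r/d+1)^{-1}$. As $4 / (1 - 1/e) < 7$, we arrive at (\ref{eq:main}).
\end{proof}

\subsubsection{}
Lemma \ref{lem} also bears on the ratio of neighbouring quantiles. Klartag and Sodin \cite[Remark 4]{KS} conjectured that, for some universal $C$, every polynomial of degree at most $d$ with zero mean satisfies
\begin{equation} \label{eq:conj}
a_{r+1} \leq a_r \left[ 1 + C^d \left( \frac rd + 1 \right)^{-1} \right] \qquad (r \geq Cd).
\end{equation}
The lemma gives this for homogeneous polynomials.

\begin{corollary} \label{cor}
Let $d \geq 1$ and let $P$ be a $d$-homogeneous multilinear polynomial on $\{-1,1\}^n$. For every $r \geq 4d$,
$$ a_{r+1} \leq a_r \left[ 1 + 10 \, e^{3d} \cdot \frac dr \right]. $$
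\end{corollary}

\begin{remark} \label{rem}
Without homogeneity, (\ref{eq:conj}) fails for $d = 3$. Let $G$ be a standard Gaussian variable, and define $t_r$ by $\PP(G \geq t_r) = e^{-r}$. The usual Gaussian tail asymptotics give
\begin{equation} \label{eq:gauss}
t_r \sim \sqrt{2r}, \qquad t_{r+1} - t_r \sim 1 / \sqrt{2r} \qquad (r \to \infty).
\end{equation}
Let $S_n = (X_1 + \cdots + X_n) / \sqrt n$. For a polynomial $g$ in one variable, the law of $g(G)$ has connected support, so its quantiles are unique. By the central limit theorem, they are the limits of the quantiles of $g(S_n)$.

Take $g(u) = 1 - u^2 + u^3 / t_r$ with $r \geq 1$, so that $\EE g(S_n) = 0$. We have $g \leq 1 = g(t_r)$ on $(-\infty, t_r]$, and $g$ increases on $[t_r, \infty)$. Thus for $P(X) = g(S_n)$,
$$ \lim_{n \to \infty} a_r = 1, \qquad \lim_{n \to \infty} a_{r+1} = g(t_{r+1}) = 1 + \frac{t_{r+1}^2 (t_{r+1} - t_r)}{t_r}. $$
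By (\ref{eq:gauss}) the last expression tends to $2$ as $r \to \infty$, whereas (\ref{eq:conj}) would make it $1 + O(1/r)$.
\end{remark}

\begin{proof}[Proof of Corollary \ref{cor}]
Assume that $P \not\equiv 0$. Since $P$ has zero mean, $P_+ = \max(P, 0)$ is not identically zero either. Put $q = r / (2d) \geq 2$. As in the proof of \cite[Corollary 3]{KS}, we bound $a_r$ from below by the Paley--Zygmund inequality. Homogeneity gives
$$ 3^{-d/2} P_+ = (T_{1/\sqrt 3} P)_+ \leq T_{1/\sqrt 3} (P_+), $$
so $\| P_+ \|_{2q} \leq 3^{d/2} \| P_+ \|_q$ by (\ref{eq:bonami}). Applying the Paley--Zygmund inequality to $P_+^q$, we get
$$ \PP \left( P(X) \geq \tfrac 12 \| P_+ \|_q \right) \geq (1 - 2^{-q})^2 \, 3^{-dq} \geq \tfrac{9}{16} \cdot 3^{-r/2} > e^{-r}. $$
Hence $0 < \| P_+ \|_q \leq 2 a_r$, and we may suppose that $a_{r+1} > a_r$. Since $P - T_\rho P = (1 - \rho^d) P$, Lemma \ref{lem} and H\"older's inequality yield
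$$ \left( 1 - \frac 1e \right) (a_{r+1} - a_r) \leq \frac{3d}{r} \cdot \frac{\langle 1_A, P_+ \rangle}{\mu(A)}
\leq \frac{3d}{r} \, e^{(r+1)/q} \, \| P_+ \|_q \leq \frac{6d}{r} \, e^{3d} a_r. $$
It remains to note that $6 / (1 - 1/e) < 10$.
\end{proof}

We close with the optimality of the number $2e$ in (\ref{eq:main}). In the notation of Remark \ref{rem}, let $P(X) = H_d(S_n)$, where $H_d$ is the monic Hermite polynomial with $\EE H_d(G)^2 = d!$. Fix a large $r$ and let $n \to \infty$. Then $\| P \|_2 \to \sqrt{d!}$, while $a_r$ tends to $H_d(t_r)$ for odd $d$ and to $H_d(t_{r + \log 2})$ for even $d$. By (\ref{eq:gauss}), the limiting gap is asymptotic to $d (2r)^{d/2-1}$ in both cases. Using $d! \leq e \sqrt d \, (d/e)^d$, we find that
$$ \lim_{r \to \infty} \lim_{n \to \infty} \frac{a_{r+1} - a_r}{(r/d+1)^{d/2-1} \| P \|_2} = \frac{(2d)^{d/2}}{2 \sqrt{d!}} \geq \frac{(2e)^{d/2}}{4 d^{1/4}}. $$
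The constant in Proposition \ref{prop} is therefore within a factor $28 d^{1/4}$ of the best possible.

\end{document}
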